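\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cT}{\mathcal T}
\newcommand{\Lp}{\mathsf L_p}
\newcommand{\sK}{\mathsf K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dens}{\mathrm{dens}}
\newcommand{\sgn}{\mathrm{sign}}

\title{The DS Dimension Characterizes Lossy Population Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
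\maketitle

\begin{abstract}
In lossy population recovery, one learns a distribution over strings from samples in which each coordinate survives with probability $p$. For $p<1/2$, accuracy $\eps$ costs about $\eps^{-2(1-p)/p}$ samples in general. Earlier work on structured populations assumes a small support and pays polynomially in its size. This leaves open which classes of strings can be recovered at the parametric rate $\eps^{-2}$.

We show that these are the PAC learnable classes. Using the recent bound of Pabbaraju (2026) on one-inclusion density, we prove that on a class of DS dimension $d$, every $[-1,1]$-valued statistic has an unbiased estimator from one lossy sample that is bounded by $p^{-2d}$. This bound is optimal for all $p$ and $d$, and does not depend on the length, alphabet or number of strings. Conversely, every class of DS dimension $d$ has a statistic that needs $\Omega(p^{-d/2}\eps^{-2})$ samples. For the weights of individual strings over a finite alphabet, we obtain a dichotomy between the rates $\eps^{-2}$ and $\eps^{-2(1-p)/p}$.
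\end{abstract}

\section{Introduction}\label{sec:intro}

Population recovery, introduced by \cite{DRWY12} and \cite{WY12}, is a basic model of unsupervised learning from incomplete records. An unknown distribution $\pi$, the \emph{population}, is supported on strings of length $n$ over an alphabet $\cY$. A \emph{lossy sample} is obtained by drawing $w\sim\pi$, keeping each coordinate independently with probability $p$, and replacing the others by ``?''. The goal is to output $\widehat\pi$ with $\|\widehat\pi-\pi\|_\infty\le\eps$. One may think of $w$ as the answers of a person to $n$ questions, of which a survey asks only a $p$ fraction.

Without assumptions on $\pi$, the problem is well understood. Following the algorithms of \cite{DRWY12,BIMP13,MS13}, it was shown in \cite{PSW17} (see also \cite{DOS20}) that estimating the weight of a single string requires, in the worst case over $n$,
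\begin{equation}\label{eq:unrestricted}
\widetilde\Theta\left(\eps^{-2\max\{1,\,(1-p)/p\}}\right)
\end{equation}
samples. The parametric rate is therefore lost as soon as most of a record is missing. At $p=1/10$, the cost is already about $\eps^{-18}$.

A second line of work \cite{WY12,LZ15,DST16} assumes that $\pi$ is supported on at most $k$ strings. It treats the harder \emph{bit-flip} model, in which each bit is kept with probability $\mu$ and otherwise silently replaced by a random bit. A lossy sample can be turned into such a sample with $\mu=p$. The bound of \cite{DST16} is
\begin{equation}\label{eq:sparse}
\mathrm{poly}\left((k/\eps)^{\widetilde O(1/\mu^4)},\,n\right).
\end{equation}

Many populations have simple structure and a large support. Suppose that the questions are points in $\R^d$, and that each person answers according to a halfspace. There can be $n^{\Theta(d)}$ different records, so \eqref{eq:sparse} is a large power of $n$, while \eqref{eq:unrestricted} makes no use of the structure. Over an unbounded alphabet, even a very simple class can have infinitely many records. This suggests the following question, which to our knowledge was unanswered even for halfspaces.

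\begin{question}
Suppose that the records are restrictions of hypotheses from a known class $\cH\subseteq\cY^\cX$. For which $\cH$ can the population be estimated at the rate $\eps^{-2}$ for every $p>0$, uniformly in the number of coordinates? How does the cost then depend on $p$?
\end{question}

Our answer comes from multiclass classification. There, learnability is characterized by the DS dimension \cite{DS14,BCDMY22}, which equals the VC dimension when $|\cY|=2$ (definitions are in Section~\ref{sec:prelim}). Building on a spanning lemma of \cite{HMMS26}, Pabbaraju \cite{Pab26} recently proved by a dimension count that the density of the one-inclusion graph is at most the DS dimension. This extends the binary result of \cite{HLW94} to all alphabets. In classification, the density controls the error in predicting one hidden label. We observe that it also controls the cost of \emph{exactly undoing} the erasure of one label, and that these costs telescope.

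\subsection{Results}\label{sec:results}

Write $\Lp(w)$ for a lossy sample of the string $w$, and $\Lp\pi$ for the law of a lossy sample from $\pi$. A \emph{statistic} is a function with values in $[-1,1]$. Throughout, $\cY$ is finite or countable, $d\ge1$, $p\in(0,1)$, $\eps,\delta\in(0,1/4)$, and logarithms are natural.

\begin{theorem}[Inverting Erasures]\label{thm:main}
Let $W\subseteq\cY^n$ have DS dimension at most $d$. For every statistic $\phi$ on $W$, there is a function $g$ on partial strings such that
\[
\E\,g(\Lp(w))=\phi(w)\quad\text{for all } w\in W,\qquad\text{and}\qquad \|g\|_\infty\le p^{-2d}.
\]
In particular, $\TV(\Lp\pi,\Lp\pi')\ge p^{2d}\,\TV(\pi,\pi')$ for all populations $\pi,\pi'$ on $W$.
\end{theorem}

In the terminology of \cite{DRWY12,MS13}, $g$ is a local inverse of the erasure channel. Their inverses apply to all strings, and accept a bias in exchange for a bounded norm. Ours is exact on $W$. Table~\ref{tab:rates} compares the resulting bounds with earlier ones. Note that \eqref{eq:sparse} does not require the support to be known, whereas we assume that the class is known, as in PAC learning.

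\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\small
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Assumption & Erasures ($p<1/2$) & Bit flips\\
\hline
\cite{PSW17,DOS20} & none & $\eps^{-2(1-p)/p}$ & $\exp(\Theta_{\mu,\eps}(n^{1/3}))$\\
\hline
\cite{DST16} & support size $k$ & $\mathrm{poly}((k/\eps)^{\widetilde O(1/p^4)},n)$ & $\mathrm{poly}((k/\eps)^{\widetilde O(1/\mu^4)},n)$\\
\hline\hline
\textbf{This work} (upper) & DS dimension $d$ & $p^{-4d}\,\eps^{-2}$ & $(en/(d\mu))^{4d}\,\eps^{-2}$\\
\hline
\textbf{This work} (lower) & DS dimension $d$ & $(4p)^{-d}\,\eps^{-2}$ & $(\lfloor n/d\rfloor/(12\mu^2))^{d}\,\eps^{-2}$\\
\hline
\end{tabular}
\caption{Sample Complexity Bounds for Population Recovery. Constant and logarithmic factors are omitted, and the lower bounds are for small $\eps$. A binary class of dimension $d$ can have $k=\Theta(n^d)$.}
\label{tab:rates}
\end{table}

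\paragraph{Lossy Population Recovery.} The first consequence is recovery at the parametric rate, with no assumption on the size of the support.

\begin{corollary}[Sample Complexity of Lossy Recovery]\label{cor:recovery}
Let $W\subseteq\cY^n$ have DS dimension at most $d$. There is an algorithm that, given
\[
N=O\left(\frac{1}{p^{4d}\eps^2}\log\frac{n}{p\eps\delta}\right)
\]
lossy samples from any population $\pi$ on $W$, outputs $\widehat\pi$ with $\|\widehat\pi-\pi\|_\infty\le\eps$ with probability at least $1-\delta$. For finite $W$, it runs in time $\mathrm{poly}(n,|W|,N)$. If $W=\{0,1\}^d$ and $\eps\le2^{-d-2}$, then $\Omega((4p)^{-d}\eps^{-2}\log\frac1{4\delta})$ samples are necessary.
\end{corollary}

For finite alphabets, and in particular in the binary setting of \eqref{eq:unrestricted}, this determines the exponent of $1/\eps$ for every class. No intermediate exponent occurs.

\begin{corollary}[Dichotomy]\label{cor:dichotomy}
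Fix $p<1/2$, a finite $\cY$, and $\cH\subseteq\cY^\cX$ with $|\cH|\ge2$. Consider estimating the weight of a given string to error $\eps$ with probability $9/10$, in the worst case over finite $I\subseteq\cX$ and populations on $\cH|_I$. The sample complexity is $\Theta(\eps^{-2})$ if $\cH$ has finite DS dimension, and $\widetilde\Theta(\eps^{-2(1-p)/p})$ otherwise.
\end{corollary}

\paragraph{A Characterization for Every Alphabet.} When the support is large, all weights may be below $\eps$, and one wants to estimate the probabilities of events too. Let $N_\cH(p,\eps,\delta)$ be the least $N$ with the following property. For every finite $I\subseteq\cX$ and every statistic $\phi$ on $\cH|_I$, some estimator using $N$ lossy samples is within $\eps$ of $\E_\pi\phi$ with probability at least $1-\delta$, for every population $\pi$ on $\cH|_I$.

\begin{theorem}[Characterization]\label{thm:characterization}
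Every class $\cH$ of DS dimension $d$ satisfies
\[
\frac{\log(1/(4\delta))}{32\,p^{d/2}\,\eps^2}\;\le\;N_\cH(p,\eps,\delta)\;\le\;\left\lceil\frac{2\log(2/\delta)}{p^{4d}\,\eps^2}\right\rceil .
\]
If the DS dimension is infinite, then $N_\cH(p,\eps,\delta)=\infty$.
\end{theorem}

Thus erasures multiply the sample complexity by $p^{-\Theta(d)}$ for each individual class. By \cite{BCDMY22}, this factor is finite exactly when the class is PAC learnable. For the hardest classes, we can say more.

\begin{theorem}[Hardest Classes]\label{thm:hard}
For every $d$, there is a class $\cT^d$ of DS dimension $d$ such that, for every $p$:
\begin{enumerate}
\item[(a)] the infimum of $\TV(\Lp\pi,\Lp\pi')/\TV(\pi,\pi')$, over finite $I$ and $\pi\ne\pi'$ on $\cT^d|_I$, equals $p^{2d}$;
\item[(b)] $N_{\cT^d}(p,\eps,\delta)\ge\left(4p^3\log(2e/p)\right)^{-d}\cdot\log(1/(4\delta))/(32\eps^2)$.
\end{enumerate}
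\end{theorem}

By (a), Theorem~\ref{thm:main} cannot be improved by any constant factor. By (b), the worst-case exponent of $1/p$ in Theorem~\ref{thm:characterization} lies between $3d$ and $4d$. We do not determine it exactly.

\paragraph{Corrupted Samples.} Suppose that the samples come from $(1-\eta)\Lp\pi+\eta Q$, for an arbitrary unknown distribution $Q$. Here we find the best achievable error up to a factor of two.

\begin{corollary}[Optimal Robustness]\label{cor:robust}
With the number of samples in the upper bound of Theorem~\ref{thm:characterization}, every statistic can be estimated from corrupted samples to error $\eps+2\eta p^{-2d}$, with probability at least $1-\delta$. For every $\theta<\min\{1,\eta p^{-2d}\}$, the class $\cT^d$ has a statistic for which no number of samples guarantees error below $\theta$ with probability above $1/2$.
\end{corollary}

\paragraph{Noisy Population Recovery.} In a \emph{noisy sample}, each coordinate is kept with probability $\mu$, and is otherwise replaced by an independent draw from a known distribution on $\cY$. Bit flips are the case of the uniform distribution on $\{0,1\}$. A polynomial dependence on $n$ is now unavoidable, but its degree need not grow with the noise.

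\begin{theorem}[Sample Complexity of Noisy Recovery]\label{thm:noisy}
Let $n\ge2d$. Populations on a class $W\subseteq\cY^n$ of DS dimension at most $d$ can be recovered to $\ell_\infty$ error $\eps$, with probability at least $1-\delta$, from
\[
O\left(\left(\frac{en}{d\mu}\right)^{4d}\frac1{\eps^2}\log\frac{n}{\mu\eps\delta}\right)
\]
noisy samples. For bit flips with $\mu\le1/2$ and $\eps\le2^{-d-2}$, some class of VC dimension $d$ requires $\Omega\big((\lfloor n/d\rfloor/(12\mu^2))^d\,\eps^{-2}\log\frac1{4\delta}\big)$ samples.
\end{theorem}

\paragraph{Few Examples per Task.} The closest earlier use of a learning-theoretic dimension in this context is due to Yang, Hanneke and Carbonell \cite{YHC11,YHC15}, who study transfer learning. Let $P^\pi_m$ be the law of $m$ i.i.d.\ points from a fixed distribution, all labeled by one hypothesis $h\sim\pi$. For binary classes of VC dimension $d$, they show that $P_d^\pi$ identifies the prior $\pi$, and they give a quantitative version. For multiclass classes, the threshold for a quantitative statement turns out to be exactly $2d$.

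\begin{corollary}[Short Tasks Determine Long Tasks]\label{cor:tasks}
For priors $\pi,\pi'$ on a class of DS dimension $d$, and $2d\le m\le n$,
\[
\TV(P_n^\pi,P_n^{\pi'})\le\frac{\binom n{2d}}{\binom m{2d}}\,\TV(P_m^\pi,P_m^{\pi'}).
\]
On $\cT^d$, the ratio $\TV(P_{2d-1}^\pi,P_{2d-1}^{\pi'})/\TV(P_{2d}^\pi,P_{2d}^{\pi'})$ can be arbitrarily small.
\end{corollary}

\section{Proof Sketches}\label{sec:sketches}

\subsection{Inverting Erasures}

By the spanning lemma of \cite{HMMS26}, every function on a finite class of DS dimension $d$ is a sum of functions of $d$ coordinates. This already gives an unbiased estimator, but says nothing about its size. Indeed, by Corollary~\ref{cor:tasks}, no alphabet-free bound is possible even with $2d-1$ coordinates. We work with the density bound instead.

Suppose that one uniformly random coordinate out of $s$ is hidden, and that the one-inclusion predictor fills it in. By \cite{Pab26}, each string is restored correctly with probability at least $1-d/s$. The confusion matrix of the predictor is therefore within $2d/s$ of the identity, and its inverse has norm at most $s/(s-2d)$. Applying this inverse to the statistic removes the bias caused by the mistakes. We are left with a statistic on $s-1$ coordinates, on a class whose dimension is still at most $d$, so we can repeat. Going from $n$ coordinates down to $m\approx pn$ costs
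\[
\prod_{s=m+1}^n\frac s{s-2d}=\frac{\binom n{2d}}{\binom m{2d}}\approx p^{-2d}.
\]
The constant in the density bound ends up in the exponent. The earlier bound of order $d\log|\cY|$ \cite{DS14} would give a power of $|\cY|$, and the optimality of Theorem~\ref{thm:main} relies on the constant in \cite{Pab26} being exactly $1$.

\subsection{Lower Bounds}

\paragraph{Every Class.} On a Boolean cube, even and odd strings look alike until all coordinates are seen. A class of large DS dimension, however, need not contain even a two-dimensional cube \cite{BCDMY22}. We find a substitute for parity by reading the dimension count of \cite{Pab26} in reverse. A $d$-dimensional pseudo-cube has density at least $d/2$, so functions of fewer than $d/2$ coordinates cannot span all functions on it. A vector orthogonal to their span is a multiple of the difference of two populations with the same low-order marginals.

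\paragraph{Hardest Classes.} The edges of a long path in a bipartite graph form a class of DS dimension $1$ on two coordinates. Its even and odd edges have almost the same marginals, so both coordinates must be seen to tell them apart. This happens with probability $p^2$. To gain a third factor of $p$, we nest about $1/p$ levels of such paths. A sample that reveals the parity at one level is then confused with strings that end at the many unobserved levels below it.

\section{Preliminaries}\label{sec:prelim}

We write $W|_S$ for the restriction of $W\subseteq\cY^n$ to $S\subseteq[n]$, and $w_{-i}$ for $w$ with coordinate $i$ removed. A lossy sample of $w$ is the pair $(S,w|_S)$, where $S$ contains each coordinate independently with probability $p$. For a signed measure $\lambda$, we write $\lambda|_S$ for its marginal on $S$, and $\langle\lambda,\phi\rangle=\sum_w\lambda(w)\phi(w)$. Channels act linearly on signed measures, and $\|\Lp\lambda\|_1=\E_S\|\lambda|_S\|_1$. In Corollary~\ref{cor:tasks}, the map $(h,x)\mapsto h(x)$ is assumed measurable.

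\begin{definition}[DS dimension \cite{DS14}]
A finite non-empty $P\subseteq\cY^I$ is a \emph{pseudo-cube} if, for each $w\in P$ and $i\in I$, some member of $P$ differs from $w$ exactly at $i$. The DS dimension of $\cH$ is the supremum of $|I|$ over finite $I$ for which $\cH|_I$ contains a pseudo-cube.
\end{definition}

Fixing some coordinates of a pseudo-cube to the values of one of its members leaves a pseudo-cube on the other coordinates. This has three consequences. A pseudo-cube on $n$ coordinates has at least $2^n$ members. A class with no pseudo-cube on any two coordinates has DS dimension at most $1$. Finally, the DS dimension of a Cartesian product of classes on disjoint domains is the sum of their dimensions.

\begin{definition}[One-inclusion graph \cite{HLW94,DS14}]
The one-inclusion graph of $W\subseteq\cY^n$ has vertex set $W$, and an edge $e_{i,y}=\{w\in W:w_{-i}=y\}$ for each $i\in[n]$ and $y\in W|_{[n]\setminus\{i\}}$. An \emph{orientation} chooses a vertex $\sigma(i,y)\in e_{i,y}$ for each edge. The \emph{outdegree} of $w$ is the number of $i$ with $\sigma(i,w_{-i})\ne w$. For finite $W$, the \emph{density} is $\dens(W)=\frac1{|W|}\sum_{i,y}(|e_{i,y}|-1)$.
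\end{definition}

Our upper bounds use the following result. It combines Theorem~1 of \cite{Pab26} with the orientation lemma in Appendix~A of that paper, for list size one.

\begin{lemma}[Orientation \cite{Pab26}]\label{lem:orient}
If $W\subseteq\cY^n$, finite or infinite, has DS dimension at most $d$, then its one-inclusion graph has an orientation with all outdegrees at most $d$.
\end{lemma}

Our converse uses the counting step behind that theorem. We state it in the form given by \cite{Li26}, and include the short proof.

\begin{lemma}[Dimension Count \cite{Pab26,Li26}]\label{lem:count}
Let $W\subseteq\cY^n$ be finite and non-empty. If $\R^W$ is spanned by functions that each depend on at most $s$ coordinates, then $\dens(W)\le s$.
\end{lemma}
\begin{proof}
Choose a basis $f_1,\dots,f_{|W|}$ in which $f_j$ depends only on a set $B_j$ of at most $s$ coordinates. The $f_j$ with $i\notin B_j$ are linearly independent functions of $w_{-i}$. Their number is therefore at most the number of edges in direction $i$. These edges partition $W$, so at least $\sum_y(|e_{i,y}|-1)$ of the sets $B_j$ contain $i$. Summing over $i$ gives $|W|\,\dens(W)\le\sum_j|B_j|\le s|W|$.
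\end{proof}

\section{Main Structural Result}\label{sec:main}

We prove Theorem~\ref{thm:main} in three stages: one erased coordinate, a fixed number of erased coordinates, and independent erasures.

\begin{lemma}[One Erasure]\label{lem:one}
Let $W\subseteq\cY^s$ have DS dimension at most $d$, where $s>2d$, and let $\phi:W\to\R$ be bounded. There are functions $\phi^{(i)}:W|_{[s]\setminus\{i\}}\to\R$ such that
\[
\frac1s\sum_{i=1}^s\phi^{(i)}(w_{-i})=\phi(w)\quad\text{for all }w\in W,\qquad\text{and}\qquad\|\phi^{(i)}\|_\infty\le\frac s{s-2d}\|\phi\|_\infty .
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the orientation from Lemma~\ref{lem:orient}. Define an operator on $\ell_\infty(W)$ by
\[
(M\psi)(w)=\frac1s\sum_{i=1}^s\psi(\sigma(i,w_{-i})).
\]
For each $w$, all but at most $d$ of the summands equal $\psi(w)$. Hence $\|M\psi-\psi\|_\infty\le\frac{2d}s\|\psi\|_\infty$. As $2d/s<1$, the series $\sum_{j\ge0}(\mathrm{Id}-M)^j$ converges to an inverse of $M$, with norm at most $s/(s-2d)$. Put $\psi=M^{-1}\phi$ and $\phi^{(i)}(y)=\psi(\sigma(i,y))$. The required identity is $M\psi=\phi$.
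\end{proof}

\begin{lemma}[A Fixed Number of Erasures]\label{lem:fixed}
Let $W\subseteq\cY^n$ have DS dimension at most $d$, let $2d\le m\le n$, and let $\phi$ be a statistic on $W$. There are functions $g_S:W|_S\to\R$, one for each $S\subseteq[n]$ of size $m$, such that
\[
\binom nm^{-1}\sum_{|S|=m}g_S(w|_S)=\phi(w)\quad\text{for all }w\in W,\qquad\text{and}\qquad\|g_S\|_\infty\le\frac{\binom n{2d}}{\binom m{2d}}.
\]
\end{lemma}
\begin{proof}
Start from $S_n=[n]$ and $\phi_n=\phi$. For $s=n,\dots,m+1$, apply Lemma~\ref{lem:one} to the function $\phi_s$ on $W|_{S_s}$, a class of DS dimension at most $d$. Then choose $i\in S_s$ uniformly at random, and set $S_{s-1}=S_s\setminus\{i\}$ and $\phi_{s-1}=\phi_s^{(i)}$.

For each fixed $w$, the conditional expectation of $\phi_{s-1}(w|_{S_{s-1}})$ given the earlier choices is $\phi_s(w|_{S_s})$. Thus $\E\,\phi_m(w|_{S_m})=\phi(w)$. Since $s/(s-2d)=\binom s{2d}/\binom{s-1}{2d}$, we always have $\|\phi_m\|_\infty\le\binom n{2d}/\binom m{2d}$. The set $S_m$ is uniform among sets of size $m$, so $g_S=\E[\phi_m\mid S_m=S]$ has both properties.
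\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n<2d$, let $g$ equal $p^{-n}\phi(w)$ when all of $w\in W$ is seen, and $0$ otherwise. Now let $n\ge2d$. Take the functions $g_S$ of Lemma~\ref{lem:fixed} for every size $m\ge2d$, and define
\[
g(S,y)=\frac{\binom{|S|}{2d}}{\binom n{2d}\,p^{2d}}\;g_S(y)
\]
if $|S|\ge2d$ and $y\in W|_S$. Let $g(S,y)=0$ otherwise. The bound on $g_S$ gives $\|g\|_\infty\le p^{-2d}$. Conditioned on its size, the surviving set $S$ is uniform. Therefore, for $w\in W$,
\[
\E\,g(S,w|_S)=\phi(w)\cdot\frac{\E\binom{|S|}{2d}}{\binom n{2d}p^{2d}}=\phi(w),
\]
because each set of $2d$ coordinates survives with probability $p^{2d}$.

For the last assertion, take $\lambda=\pi-\pi'$ and $\phi=\sgn(\lambda)$. Then
\[
\|\lambda\|_1=\langle\lambda,\phi\rangle=\langle\Lp\lambda,g\rangle\le p^{-2d}\|\Lp\lambda\|_1.\qedhere
\]
\end{proof}

\begin{remark}[Computing the Estimator]\label{rem:time}
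The average that defines $g_S$ need not be computed. Given a sample, delete its erased coordinates in a uniformly random order, and use the resulting $\phi_m$ in place of $g_S$. This randomized estimator is also unbiased and bounded by $p^{-2d}$. For finite $W$, each of its at most $n$ steps finds an orientation by a fixed maximum-flow algorithm and solves a linear system in at most $|W|$ unknowns. It thus takes $\mathrm{poly}(n,|W|)$ time.
\end{remark}

\section{Recovery Results}\label{sec:recovery}

\subsection{Upper Bounds}

The upper bound in Theorem~\ref{thm:characterization} is Hoeffding's inequality for the empirical mean of $g$. Under corruption, the expectation of $g$ moves by $\eta|\E_Qg-\E_\pi\phi|\le2\eta p^{-2d}$, which gives the upper bound in Corollary~\ref{cor:robust}.

To recover a population, we must also find its heavy strings. We use the branch-and-prune method of \cite{DRWY12,BIMP13}, with a first batch of samples to shortlist the labels.

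\begin{lemma}[From Statistics to Recovery]\label{lem:prune}
Suppose that a channel shows each coordinate unchanged with probability at least $p$, and that every statistic on $W\subseteq\cY^n$ has an unbiased one-sample estimator bounded by $\Lambda\ge1/p$. Then $O(\Lambda^2\eps^{-2}\log\frac n{p\eps\delta})$ samples suffice to recover any population on $W$ to $\ell_\infty$ error $\eps$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Draw $N_0=\lceil\frac1{p\eps}\log\frac{2n}{\eps\delta}\rceil$ samples, and let $Y_i$ be the set of labels seen at coordinate $i$. Call $w$ heavy if $\pi(w)>\eps$. Except with probability $(n/\eps)e^{-p\eps N_0}\le\delta/2$, all heavy strings lie in $Y_1\times\dots\times Y_n$. Condition on this batch.

The weight of a prefix is the expectation of its indicator, which we estimate by an empirical mean on a second batch. Begin with the empty prefix. In round $i$, extend each retained prefix by every label in $Y_i$, and retain the extensions whose estimate is at least $\eps/2$. After round $n$, output the estimates of the retained strings, and $0$ elsewhere.

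Let $F$ consist of all extensions, by one shortlisted label, of prefixes with true weight at least $\eps/4$. This family does not depend on the second batch, and $|F|\le4nN_0/\eps$. By Hoeffding's inequality, a second batch of the stated size estimates all weights in $F$ within $\eps/4$, except with probability $\delta/2$. On this event, induction on $i$ shows that every examined prefix lies in $F$, and that every retained prefix has weight at least $\eps/4$. All prefixes of heavy strings are then retained. So the retained strings have error at most $\eps/4$, and all others have weight at most $\eps$.
\end{proof}

Taking $\Lambda=p^{-2d}$ and using Remark~\ref{rem:time} proves the upper bound in Corollary~\ref{cor:recovery}.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:noisy}]
Apply Lemma~\ref{lem:fixed} with $m=2d$, and extend each $g_S$ by zero to $\cY^S$. Let $A_i$ average a function over coordinate $i$, under the replacement distribution. The noise at $i$ acts on functions as $T_i=\mu\,\mathrm{Id}+(1-\mu)A_i$. Since $A_i^2=A_i$, we have $T_i^{-1}=(\mathrm{Id}-(1-\mu)A_i)/\mu$, whose norm on $\ell_\infty$ is at most $2/\mu$. These operators commute.

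Given a noisy sample $y$, choose $S$ uniformly of size $2d$, and output $\big((\prod_{i\in S}T_i^{-1})g_S\big)(y|_S)$. Given $S$ and the clean string $w$, this has expectation $g_S(w|_S)$. It is therefore unbiased for $\phi$, and it is bounded by $\binom n{2d}(2/\mu)^{2d}\le(en/(d\mu))^{2d}$. Lemma~\ref{lem:prune} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Corollary~\ref{cor:tasks}]
Fix $x=(x_1,\dots,x_n)$, and let $\lambda_x$ be the difference between the laws of $(h(x_1),\dots,h(x_n))$ under $\pi$ and $\pi'$. These label vectors form a class of DS dimension at most $d$, since a pseudo-cube cannot use two copies of one point. Lemma~\ref{lem:fixed} with $\phi=\sgn(\lambda_x)$ gives
\[
\|\lambda_x\|_1\le\frac{\binom n{2d}}{\binom m{2d}}\cdot\binom nm^{-1}\sum_{|S|=m}\|\lambda_x|_S\|_1 .
\]
Take expectations over $x$. The left side becomes $2\,\TV(P_n^\pi,P_n^{\pi'})$, and each norm on the right becomes $2\,\TV(P_m^\pi,P_m^{\pi'})$.
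\end{proof}

\subsection{Lower Bounds}

Call a finitely supported signed measure $\lambda$ \emph{balanced} if $\|\lambda\|_1=1$ and its total mass is $0$. For a channel $\sK$, define
\[
J_\sK(\lambda)=\sum_y\frac{(\sK\lambda)(y)^2}{(\sK|\lambda|)(y)},
\]
with $0/0=0$. For erasures and for bit flips, the channel acts independently on the coordinates. Hence $J_\sK(\lambda^{\otimes d})=J_\sK(\lambda)^d$ and $\|\sK\lambda^{\otimes d}\|_1=\|\sK\lambda\|_1^d$. We use the standard two-point method in the following form.

\begin{lemma}[Two Points]\label{lem:two}
Let $\lambda$ be balanced, let $\langle\lambda,\phi\rangle=\beta>0$, and let $\eps\le\beta/4$. Suppose that $N$ samples through $\sK$ suffice to estimate $\E_\pi\phi$ within $\eps$, with probability at least $1-\delta$, for all $\pi$ on the support of $\lambda$. Then
\[
N\ge\frac{\beta^2\log(1/(4\delta))}{32\,\eps^2J_\sK(\lambda)}.
\]
\end{lemma}
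\begin{proof}
Let $\theta=2\eps/\beta\le1/2$. The populations $\pi_\pm=|\lambda|\pm\theta\lambda$ give $\phi$ expectations that differ by $4\eps$. The estimator thus yields a test between them with both error probabilities at most $\delta$. Since $\pi_-\ge|\lambda|/2$,
\[
\mathrm{KL}(\sK\pi_+\,\|\,\sK\pi_-)\le\chi^2(\sK\pi_+\,\|\,\sK\pi_-)\le8\theta^2J_\sK(\lambda).
\]
By the Bretagnolle--Huber inequality \cite{Tsy09}, the two error probabilities of any test sum to at least $\frac12\exp(-8N\theta^2J_\sK(\lambda))$. Comparing this with $2\delta$ gives the claim.
\end{proof}

\subsubsection{Every Class}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:characterization}]
Let $P$ be a pseudo-cube on $d$ coordinates, contained in a restriction of $\cH$. Each edge of $P$ has $|e|\ge2$, and so $|e|-1\ge|e|/2$. Thus $\dens(P)\ge d/2$. By Lemma~\ref{lem:count}, the functions of fewer than $d/2$ coordinates do not span $\R^P$. Choose $\nu\ne0$ orthogonal to all of them. Then $\nu|_B=0$ whenever $|B|<d/2$. (The same duality between spanning and vanishing marginals is used, modulo $2$, in \cite{Li26}.)

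Let $I$ be a minimal set with $\nu|_I\ne0$, and let $\lambda=\nu|_I/\|\nu|_I\|_1$. Then $|I|\ge d/2$, the measure $\lambda$ is supported on $\cH|_I$, and all its proper marginals vanish. In particular, it is balanced. Only samples with no erased coordinate contribute to $J_{\Lp}(\lambda)$, so
\[
J_{\Lp}(\lambda)=p^{|I|}\le p^{d/2}.
\]
Apply Lemma~\ref{lem:two} with $\phi=\sgn(\lambda)$ and $\beta=1$. If the DS dimension is infinite, this bound holds for arbitrarily large $d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Suppose that the dimension is finite. The upper bound follows from Theorem~\ref{thm:characterization}. The lower bound holds even without erasures, since estimating a mixture of two distinct strings means estimating the bias of a coin.

Suppose now that the dimension is infinite. Then $|\cH|_I|\ge2^{|I|}$ for arbitrarily large $I$. Over a finite alphabet, a class of finite Natarajan dimension has only polynomially many restrictions to $n$ points \cite{HL95}. The Natarajan dimension is therefore infinite: for every $n$, some restriction of $\cH$ contains a product of $n$ two-element sets. The binary lower bound in \eqref{eq:unrestricted} applies to these products. For the upper bound, record only whether each visible label agrees with the given string. This reduces the task to the binary one, and \eqref{eq:unrestricted} applies again.
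\end{proof}

\subsubsection{The Weight of One String}

\begin{proof}[Proof of the lower bounds in Corollary~\ref{cor:recovery} and Theorem~\ref{thm:noisy}]
In both cases, we apply Lemma~\ref{lem:two} with $\phi$ the indicator of the all-zero string and $\beta=2^{-d}$.

For erasures, take $\lambda(w)=2^{-d}(-1)^{w_1+\dots+w_d}$ on $\{0,1\}^d$. Its proper marginals vanish, so $J_{\Lp}(\lambda)=p^d$.

For bit flips, let $b=\lfloor n/d\rfloor$. The zero vector and the unit vectors in $\{0,1\}^b$ form a class of VC dimension $1$. Let $\lambda$ give mass $1/2$ to the zero vector and $-1/(2b)$ to each unit vector. Let $R_0$ and $R_1$ be the laws of a noisy zero vector and a noisy uniformly random unit vector. Under $R_0$, the likelihood ratio $R_1/R_0$ is an average of $b$ independent variables, each of mean $1$ and variance $4\mu^2/(1-\mu^2)$. Hence, for $\mu\le1/2$,
\[
J_\sK(\lambda)=\frac12\sum_y\frac{(R_0(y)-R_1(y))^2}{R_0(y)+R_1(y)}\le\frac12\chi^2(R_1\,\|\,R_0)=\frac{2\mu^2}{b(1-\mu^2)}\le\frac{3\mu^2}b .
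\]
Now use $\lambda^{\otimes d}$ on the product of $d$ such classes, padded with zeros to length $n$.
\end{proof}

\subsubsection{The Hardest Classes}

We define a class $\cT$ on the domain $\N\times\{0,1\}$, and call $(i,0)$ and $(i,1)$ the coordinates of \emph{level} $i$. There is one hypothesis for each non-empty finite sequence $t=(t_1,\dots,t_j)$ of positive integers. For $i\le j$, its labels at level $i$ are
\[
(t_1,\dots,t_{i-1},\lfloor t_i/2\rfloor)\ \text{ at }(i,0),\qquad(t_1,\dots,t_{i-1},\lceil t_i/2\rceil)\ \text{ at }(i,1).
\]
For $i>j$, both labels are $\bot$.

View the restriction of $\cT$ to two coordinates as the edge set of a bipartite graph. A pseudo-cube would contain a cycle. If the coordinates have the same level, the graph is a disjoint union of paths. If their levels are $i<i'$, each label other than $\bot$ at level $i'$ determines the label at level $i$. One side of the graph then has at most one vertex of degree above $1$, so again there is no cycle. Thus $\cT$ has DS dimension $1$, and the product $\cT^d$ of $d$ copies has DS dimension $d$.

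For integers $h,L\ge1$, restrict $\cT$ to the first $h$ levels, and define
\[
\lambda_{h,L}(t_1,\dots,t_j)=\frac{(-1)^{t_j}}{h(2L)^j}\qquad\text{for }1\le j\le h\text{ and }t\in[2L]^j .
\]
These sequences have distinct restrictions, and $\lambda_{h,L}$ is balanced.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Take $h=1$. The label $\lceil t/2\rceil$ groups $[2L]$ into pairs of opposite sign. The label $\lfloor t/2\rfloor$ does the same, except that it leaves $1$ and $2L$ alone. The two one-coordinate marginals of $\lambda_{1,L}$ thus have norms $0$ and $1/L$. For $\lambda=\lambda_{1,L}^{\otimes d}$, we get
\begin{equation}\label{eq:path}
\|\Lp\lambda\|_1=\left(p^2+\frac{p(1-p)}L\right)^d\xrightarrow[L\to\infty]{}p^{2d}.
\end{equation}
The populations $|\lambda|\pm\lambda$ have total variation distance $1$, and their lossy versions have distance $\|\Lp\lambda\|_1$. Together with Theorem~\ref{thm:main}, this proves (a).

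(b) Write $\lambda=\lambda_{h,L}$. A set $S$ of surviving coordinates partitions the support of $\lambda$ into \emph{cells} of sequences that agree on $S$, and
\[
J_{\Lp}(\lambda)=\E_S\sum_{C}\frac{\lambda(C)^2}{|\lambda|(C)}.
\]
Fix $S$. Call a level \emph{marked} if at least one of its coordinates survives, and regard level $h+1$ as marked. For $i\le h$, let $i+G_i$ be the first marked level after $i$.

The sequences that end before the first marked level form a cell of signed mass $0$. Now let $i\le h$ be marked, and consider the sequences with length in $[i,i+G_i)$. Their labels at later marked levels are $\bot$, and their labels at earlier levels are determined by any label at level $i$. So each of their cells $C$ consists of a set $A$ of sequences of length $i$, together with all their extensions of length below $i+G_i$. The set $A$ is either a single sequence, or two sequences that differ by one in the last entry. Put $\omega=1/(h(2L)^i)$. The proper extensions of any given length cancel in sign, and therefore
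\[
\lambda(C)=\lambda(A),\qquad|\lambda|(C)=|A|\,G_i\,\omega .
\]
The cell contributes $\omega/G_i$ if $|A|=1$, and $0$ if $|A|=2$. If both coordinates of level $i$ survive, there are $(2L)^i$ cells with $|A|=1$, which contribute $1/(hG_i)$ in total. If only one survives, there are at most $2(2L)^{i-1}$ such cells, which contribute at most $1/(hL)$.

The variable $G_i$ is independent of the coordinates of level $i$. For $r\le h-i$ we have $\Pr[G_i=r]\le2p$, and the only other possible value is $h+1-i$. With $H=\sum_{r=1}^h1/r$, it follows that
\[
J_{\Lp}(\lambda)\le\frac{p^2}h\sum_{i=1}^h\left(2pH+\frac1{h+1-i}\right)+\frac1L=2p^3H+\frac{p^2H}h+\frac1L .
\]
Choose $h=\lceil1/p\rce\relax$ and $L\ge p^{-3}$. Then $H\le\log(2e/p)$, and so $J_{\Lp}(\lambda)\le4p^3\log(2e/p)$. Lemma~\ref{lem:two}, applied to $\lambda^{\otimes d}$ and its sign, proves (b).
\end{proof}

\begin{proof}[Proof of the lower bounds in Corollaries~\ref{cor:robust} and~\ref{cor:tasks}]
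Let $\lambda=\lambda_{1,L}^{\otimes d}$.

For Corollary~\ref{cor:robust}, use \eqref{eq:path} to choose $L$ with $\tau:=\theta\|\Lp\lambda\|_1\le\eta$. Let $\pi_\pm=|\lambda|\pm\theta\lambda$ and $R_\pm=\Lp\pi_\pm$, so that $\TV(R_+,R_-)=\tau$. Define distributions $Q_\pm$ by
\[
\eta Q_\pm=(1-\eta)\max\{R_\mp-R_\pm,0\}+(\eta-(1-\eta)\tau)R_+ .
\]
The two corrupted laws $(1-\eta)R_\pm+\eta Q_\pm$ are identical. The statistic $\sgn(\lambda)$ has expectations $\pm\theta$ under $\pi_\pm$. Under one of them, any estimator therefore errs by at least $\theta$ with probability at least $1/2$.

For Corollary~\ref{cor:tasks}, take the priors $|\lambda|\pm\lambda$, and draw points uniformly from the $2d$ coordinates of $\lambda$. Any $2d-1$ points miss a coordinate, and every proper marginal of $\lambda$ has norm at most $1/L$. The distance with $2d-1$ examples is thus at most $1/L$. With $2d$ examples, all coordinates appear with probability $(2d)!/(2d)^{2d}$, and the distance is at least this number. Let $L\to\infty$.
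\end{proof}

\section{Concluding Thoughts}\label{sec:conclusion}

The dimension count of \cite{Pab26} enters our characterization twice. Applied to a class of small DS dimension, it yields a predictor whose mistakes can be inverted. Applied to a pseudo-cube, it yields two populations that erasures make hard to distinguish. The first use also gives back a quantitative form of the spanning lemma on which the count was based. By Lemma~\ref{lem:fixed} with $m=2d$, every statistic is a sum of $\binom n{2d}$ functions of $2d$ coordinates, each bounded by $1$.

Two questions remain. The first is the worst-case exponent of $1/p$ in the sample complexity of estimating a statistic, which we have only placed between $3d$ and $4d$. Our bound on $\|g\|_\infty$ is optimal, so an improvement through unbiased estimators would have to control the variance directly. The second concerns the weight of a single string over an infinite alphabet. Finite DS dimension suffices for the parametric rate, and the proof of Corollary~\ref{cor:dichotomy} shows that finite Natarajan dimension is necessary. We do not know the exact condition for this narrower task.

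\end{document}
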